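# Near-Optimal Learning-Based Fourier Subsampling for Non-Linear Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many imaging systems observe a signal with $p$ pixels through $n$ of its Fourier coefficients, and the index set $\Omega$ of these coefficients can be learned from examples. For zero-filled linear decoding, the best set is found by sorting. For non-linear decoders, no efficient method has been known to approach the best of the $\binom pn$ candidates. We show that this problem is NP-hard to approximate for arbitrary training signals, but has a near-linear-time approximation scheme for locally stationary signals. The decoders covered include unrolled convolutional networks, as well as basis pursuit and total variation minimization with an arbitrarily small fixed ridge term. The scheme rests on a structure theorem: every index set can be replaced by an essentially piecewise periodic one of the same size, taken from a list whose length does not depend on $p$, while changing the per-pixel mean squared error by at most $\epsilon$. One replacement serves all signal models and decoders of a given complexity. The number of training signals needed is therefore independent of $p$. We also show that, for stationary real signals, the error is determined by the large sidelobes of the point spread function.

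## I. Introduction

In magnetic resonance imaging (MRI), spectroscopy and Fourier optics, a signal $x\in\mathbb C^p$ is estimated from
$$b=P_\Omega\Psi x+w,$$
where $\Psi$ is the unitary discrete Fourier transform, $P_\Omega$ keeps the $n$ coefficients indexed by $\Omega$, and $w$ is noise. The basis is dictated by physics, so the main design variable is the *mask* $\Omega$.

Baldassarre, Li, Scarlett, Gözcü, Bogunovic and Cevher [1] proposed learning a fixed mask from training signals, in place of drawing one from a hand-tuned density. For the zero-filling decoder, they showed that the indices with the largest average energy are optimal, and that $O(n\log\frac pn)$ training signals suffice. They left open the extension to non-linear decoders. The difficulty is that the value of an index then depends on which other indices are sampled, so the objective is no longer modular.

In this paper, we solve the non-linear problem up to an arbitrarily small additive error, for a broad class of signal models and decoders. The comparison is with the best of *all* masks of size $n$. No extra measurements are used, and no sparsity, incoherence or submodularity is assumed.

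The reason is that these decoders can distinguish only boundedly many kinds of masks. Cut the frequency domain into a fixed number of cells, and sample periodically, with a fixed period, within each cell. We prove that such masks reproduce the performance of every mask, at every resolution.

### A. Problem Statement

Fix a dimension $d$ and a power of two $K$, which measures the complexity of the system. Let $N\ge K$ be a power of two, $G=\mathbb Z_N^d$ and $p=N^d$. A *field* is a function $u:G\to\mathbb C$, with normalized norm $\|u\|^2=\frac1p\sum_t|u(t)|^2$. We write
$$\chi_\omega(t)=\exp(2\pi i\,\omega\cdot t/N),\qquad \check f(t)=\frac1p\sum_{\omega\in G}f(\omega)\chi_\omega(t).$$
The zero-filling projection $Q_\Omega=\Psi^*P_\Omega^TP_\Omega\Psi$ is convolution with the *point spread function* $\check 1_\Omega$. Let
$$B_R=\{b+jN/K:\ b,j\in\mathbb Z^d,\ |b|_\infty\le R\}\subseteq G .$$
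A *scene* is a deterministic field $\theta$ with $\|\theta\|\le K$ and $\|\theta-Q_{B_R}\theta\|\le KR^{-1/K}$ for all integers $R\ge1$. Piecewise smooth images, coil sensitivities and $K$-periodic patterns are scenes for suitable $K$.

**Definition 1.** A *$K$-pipeline* starts from at most $K$ scenes and from fields $g=(g_1,\dots,g_K)$ with independent standard real Gaussian entries. It performs at most $K$ steps, each of which forms one of the following from existing fields:

- **(P1)** $Q_\Omega u$;
- **(P2)** $t\mapsto\phi(u_1(t+a_1),\dots,u_K(t+a_K))$, where $|a_i|_\infty\le K$, and $\phi:\mathbb C^K\to\mathbb C$ is $K$-Lipschitz with $|\phi(0)|\le K$;
- **(P3)** $\theta u$, where $\theta$ is a scene with $\max_t|\theta(t)|\le K$.

The mask enters only through (P1). The last field is denoted by $u_\Omega$, and
$$\mathcal E(\Omega)=\mathbb E\|u_\Omega\|^2 .$$

A pipeline describes an entire imaging experiment. Its first steps generate $x$ as large-scale content together with a fine-scale texture, which may be non-Gaussian, dependent and spatially varying. The next steps apply coil sensitivities, add noise and subsample. The remaining steps decode and output $u_\Omega=\hat x-x$. Finite differences, compactly supported wavelet transforms of bounded depth, thresholding, convolutional layers and data consistency steps are all available, with decimation implemented by (P3).

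We allow the pipeline itself to be drawn, independently of $g$, from an arbitrary unknown distribution. In particular, the scenes may vary freely between signals. Writing $\bar{\mathcal E}$ for the resulting mean of $\mathcal E$, we seek to solve
$$\min_{|\Omega|=n}\bar{\mathcal E}(\Omega).\tag{1}$$
A training signal is an independent draw of the pipeline and of $g$. Its loss $\|u_\Omega\|^2$ can be evaluated for any mask by subsampling the full data and decoding. The regime of interest is a fixed sampling rate $n/p$.

### B. Related Work

**Learning-based Designs:** Gözcü et al. [2] extended the framework of [1] to general decoders by greedy search. Later methods use stochastic greedy search [3], continuous relaxations [4], [5], or quadratic binary surrogates [6]. To our knowledge, none is guaranteed to approach the optimum of (1), and related continuous problems have many spurious minimizers [7].

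**Variable-density Sampling:** Random masks are designed from empirical considerations [8] or by optimizing sufficient conditions for recovery [9]–[11]. These results do not compare the error with that of the best fixed mask. Periodic masks are classical in multi-coset sampling [12].

**Universality:** Some deterministic matrices behave like random ones in sparse recovery [13]. Proofs for iterative and regularized decoders were given in [14]–[16] under sign or signed-permutation randomization, and in [17] for certain deterministic matrices. As in those works, we expand the error in graphs. They compare a delocalized matrix with a random model, whereas optimization requires us to handle every mask, including highly coherent ones.

**Techniques:** Our counting lemma is a pinned form of the graph-sum bound of Mingo and Speicher [18], and is an instance of the phenomenon studied by Gowers and Wolf [19]. The use of weak regularity follows [20]–[22]. Analytic semigroups were used to study high-degree functions by Mendel and Naor [23], following Pisier.

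### C. Contributions

- We prove that every mask is $\epsilon$-equivalent, for all $K$-pipelines at once, to a member of an explicit list whose length is bounded in terms of $d$, $K$ and $\epsilon$ (Theorem 2).
- We deduce that (1) can be solved to within $\epsilon$ using $O(1)$ training signals and $O(p\log p)$ time, with constants depending on $d,K,\epsilon$ and the confidence level. For a non-random pipeline and large $p$, one training signal suffices (Theorem 3).
- We identify the statistics of a mask that control the error (Theorem 1).
- We show that no polynomial-time approximation scheme exists for arbitrary training signals unless P = NP (Proposition 1).

### D. Organization of the Paper

Section II presents the subsampling strategy. Section III proves the approximation bounds, and Section IV derives the learning guarantee. Limitations are discussed in Section V.

## II. Learning-Based Subsampling Strategy

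### A. Motivation

Some assumption on the signals is needed, even if zero-filling is followed by just one pointwise non-linearity.

**Proposition 1.** *(Hardness for arbitrary signals)* Let $\hat x=y/\max(1,|y|)$ pointwise, where $y=Q_\Omega x$. For some $\epsilon_0>0$, it is NP-hard to minimize the average of $\|\hat x-x\|^2$ over given training signals, subject to $|\Omega|=n$, to within $\epsilon_0$.

*Proof.* For some $\gamma_0>0$, it is NP-hard to decide whether a graph with $\nu$ vertices and maximum degree 3 has independence number at least $n$ or at most $n-\gamma_0\nu$ [24]. Identify the vertices with distinct frequencies, with $p=O(\nu)$. Use the signal $\chi_v+\chi_{v'}$ for each edge $vv'$, and $3-\deg v$ copies of $\chi_v$ for each vertex $v$.

An edge signal has loss 2 if neither end is sampled and loss 1 if one end is. If both are, its loss is $\gamma_{vv'}=\|(|x|-1)_+\|^2\ge\frac19$, since $(|x|-1)_+\ge(|x|^2-1)/3$ and $\|x\|^2=2$. If $S$ is the set of sampled vertices, the total loss is therefore
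$$3(\nu-n)+3(n-|S|)+\sum_{\text{edges }vv'\subseteq S}\gamma_{vv'} .$$
In the first case, the minimum is $3(\nu-n)$. In the second, $n-|S|$ plus the number of edges within $S$ is at least $\gamma_0\nu$. There are at most $3\nu$ signals, so the average losses differ by at least $\gamma_0/27$. ∎

Nor is it enough to tune a slowly varying density. Let $d=1$, $\theta=1_{[0,N/2)}$, $x=\theta g_1$ and $\hat x=2\theta Q_\Omega x$. With $f=2\cdot1_\Omega-1$, we have
$$\mathcal E(\Omega)=\sum_{-N/2<s\le N/2}|\check f(s)|^2\Big(\frac12-\frac{|s|}N\Big).$$
This vanishes for the mask of even frequencies. Suppose instead that indices are included independently with probabilities $\rho(\omega/N)$, for a piecewise continuous $\rho$. The mean of $\check f$ is concentrated at $|s|=o(N)$, and its variance is spread evenly. The expected error thus tends to $\frac12\int(2\rho-1)^2+\int\rho(1-\rho)\ge\frac14$.

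### B. Optimization over Templates

We represent frequencies by integer vectors in $[0,N)^d$.

**Definition 2.** A mask is a *$q$-template* if, outside $B_q$, membership of $\omega$ depends only on the cell $\lfloor q\omega/N\rfloor$ and the residue $\omega\bmod q$.

To *round* a mask to size $n$, add or delete the fewest indices possible, starting with those farthest from $B_0$ in the maximum norm and breaking ties lexicographically. Let $\mathcal T_q(n)$ be the set of rounded $q$-templates. Then
$$\log_2|\mathcal T_q(n)|\le q^{2d}+K^d(2q+1)^d,\tag{2}$$
regardless of $N$. Given $m$ training signals, we select
$$\hat\Omega\in\operatorname*{arg\,min}_{\Omega\in\mathcal T_q(n)}\ \frac1m\sum_{i=1}^m\|u^{(i)}_\Omega\|^2\tag{3}$$
by exhaustive search.

### C. Convex Decoders

Let $W$ be a fixed finite-difference operator, or a wavelet transform of fixed depth and filter length, with coefficients stored as a vector at each pixel. Let $|\cdot|$ be a norm on these vectors and let $\lambda>0$. For zero-filled data $y$, consider
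$$\hat x=\operatorname*{arg\,min}_{z:\ Q_\Omega z=y}\ \frac1p\sum_t|(Wz)(t)|+\frac\lambda2\|z\|^2.\tag{4}$$

**Proposition 2.** *(Convex decoders are limits of pipelines)* For each $\epsilon>0$, a decoder built from (P1)–(P3), with complexity independent of $N$, approximates (4) to within $\epsilon(1+\|y\|)$ for all $\Omega$ and $y$.

*Proof.* Replace $|\cdot|$ by a Moreau envelope lying at most $\lambda\epsilon^2/2$ below it, and call the new objective $F$. By strong convexity, the minimizer moves by at most $\epsilon$. For a small fixed step size $\gamma$, the map $z\mapsto y+(I-Q_\Omega)(z-\gamma\nabla F(z))$ is a contraction with ratio $\kappa<1$ independent of $N$ and $\Omega$, and it is built from (P1)–(P3). It sends $0$ to $y$, so $k$ iterations from $0$ leave an error of at most $\kappa^k\|y\|/(1-\kappa)$. ∎

If $x$ and $y$ come from a pipeline with Gaussian input $g$, this replacement changes the loss by $O(\epsilon)(1+\|g\|^2)$ for all masks simultaneously. Theorems 1–3 therefore also hold for (4), with $K$ enlarged as needed.

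## III. Approximation Bounds

### A. Graph Expansions

A *diagram* $\Gamma$ is a finite connected directed multigraph, possibly with loops, with a root $o$ and the following labels:

- each edge $e=(e^-,e^+)$ has a symbol $\varphi_e$, equal to $1_\Omega$ or to $\chi_a$ for a fixed $a\in\mathbb Z^d$;
- each vertex $v$ has a frequency $b_v=b+jN/K$ for fixed $b,j\in\mathbb Z^d$, and a monomial $\pi_v$ in $K$ variables.

For every $N$ and $\Omega$, it defines the field
$$\Gamma(t)=\sum_{(t_v):\ t_o=t}\ \prod_e\check\varphi_e(t_{e^+}-t_{e^-})\prod_v\chi_{b_v}(t_v)\,\pi_v(g(t_v)).$$
Diagrams are closed under products (glue the roots), conjugation (reverse the edges and conjugate the labels), and shifts and $Q_\Omega$ (attach a new root). By Wick's formula, $\mathbb E\Gamma$ is a finite sum of diagrams with no Gaussian factors.

The span of the diagrams is also closed under the operator $\mathcal N=g\cdot\nabla_g-\Delta_g$. The first term multiplies $\Gamma$ by its degree in $g$. The second is a sum of diagrams obtained by deleting two Gaussian factors and merging their vertices. On polynomials of bounded degree, the projection $\Pi_k$ onto the $k$-th Wiener chaos is a polynomial in $\mathcal N$. Hence the span is closed under every $\Pi_k$.

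An *$R$-pattern* is a function
$$\omega\mapsto\prod_i1_\Omega(\pm\omega+b_i),\qquad b_i\in B_R,$$
whose signs and labels are fixed as $N$ and $\Omega$ vary. The empty product is allowed. There are finitely many $R$-patterns, and we list them as $f^\Omega=(f^\Omega_\iota)_\iota$.

A *circulation* on a directed graph is an assignment $(\omega_e)$ of elements of $G$ to the edges with zero net inflow at each vertex. A *reduced form* is a functional on lists $f=(f_\iota)$ given by
$$\tau(f)=\operatorname*{average}_{\text{circulations }(\omega_e)}\ \prod_e\chi_{a_e}(\omega_e)\,f_{\iota_e}(\omega_e),\tag{5}$$
for a fixed 3-edge-connected graph and fixed labels $a_e\in\mathbb Z^d$ and $\iota_e$. A single vertex with any number of loops counts as 3-edge-connected.

**Lemma 1.** For each diagram $\Gamma$ with no Gaussian factors, there are $R$ and a reduced form $\tau$ such that $\frac1p\sum_t\Gamma(t)=c\,\tau(f^\Omega)$. Here $|c|\le1$, and $c$ depends only on $N$ and $\Omega\cap B_R$. If all $b_v$ vanish, $B_R$ can be replaced by $\{0\}$.

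*Proof.* Expand each $\check\varphi_e$ and sum over the $t_v$. This gives $p^{|V|-|E|-1}\sum\prod_e\varphi_e(\omega_e)$, summed over assignments with net inflow $-b_v$ at each vertex $v$. If $\sum_vb_v\ne0$, there are none, and we take $c=0$. Otherwise, there is a solution $\omega^0$ supported on a spanning tree. Its entries are signed sums of the $b_v$, so they lie in a fixed $B_R$. There are $p^{|E|-|V|+1}$ circulations, so the sum equals the average of $\prod_e\varphi_e(\omega_e+\omega_e^0)$ over circulations.

Contracting a non-loop edge induces a bijection between circulations. If $e$ is a bridge, then $\omega_e=0$, and we move the factor $\varphi_e(\omega_e^0)$ into $c$ and contract $e$. Once no bridges remain, suppose that $\{e,e'\}$ is a cut. Then $\omega_{e'}=\pm\omega_e$, so we absorb the factor of $e'$ into that of $e$ and contract $e'$. Repeating this gives a 3-edge-connected graph. Each of its edge factors is the product of a unimodular constant, a character and a pattern. ∎

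To pass from diagrams to pipelines, we must approximate Lipschitz maps by polynomials. This requires control of high moments, whereas $Q_\Omega$ is uniformly bounded only in mean square. The next lemma bridges the gap. Let $O_h=e^{-h\mathcal N}$ be the Ornstein–Uhlenbeck semigroup.

**Lemma 2.** For $2\le r<\infty$ and $h,\epsilon>0$, there is a finite linear combination $\mathcal M$ of the $\Pi_k$ such that $\|O_h-\mathcal M\|_{L^r\to L^r}\le\epsilon$ on Gaussian spaces of every dimension.

*Proof.* It suffices to work with countably many Gaussian variables. Hypercontractivity [25] gives
$$\|\Pi_kF\|_{L^r}\le(r-1)^{k/2}\|F\|_{L^2}.\tag{6}$$
Thus, for large $h$, the operator $O_h=\sum_ke^{-hk}\Pi_k$ lies in the operator-norm closure $Y$ of the span of the $\Pi_k$. By Stein's theorem on symmetric Markov semigroups [26, Ch. III], $h\mapsto O_h$ is analytic on $(0,\infty)$ in the operator norm of $L^r$. Its image modulo $Y$ vanishes for large $h$, and hence for all $h>0$. ∎

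**Lemma 3.** For every $K$ and $\epsilon>0$, there are $R$, $C$ and finitely many reduced forms $\tau_j$ such that, for all $N$, $\Omega$ and $K$-pipelines,
$$\Big|\mathcal E(\Omega)-\sum_jc_j\tau_j(f^\Omega)\Big|\le\epsilon,\qquad\sum_j|c_j|\le C.$$
The $c_j$ depend only on $N$, the pipeline and $\Omega\cap B_R$. For pipelines without scenes, $B_R$ can be replaced by $\{0\}$.

*Proof.* There are finitely many ways to wire the steps and choose the shifts, so fix one. Below, "bounded" means uniformly in $N$, $\Omega$ and the pipeline. Set
$$\|u\|_{\rm av}=(\mathbb E\|u\|^2)^{1/2},\qquad\|u\|_r=\max_t(\mathbb E|u(t)|^r)^{1/r}.$$
An *expansion* is a combination of a fixed finite set of diagrams, with bounded coefficients that do not depend on $\Omega$. A field is *approximable* in a norm if, for every $\epsilon'>0$, some expansion is uniformly within $\epsilon'$ of it.

We use two observations. First, the operator
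$$(T_su)(t,g)=u(t+s,\,g(\cdot-s))$$
preserves $\|\cdot\|_{\rm av}$, and $T_s\Gamma=\chi_b(s)\Gamma$ with $b=\sum_vb_v$. Hence $\mathbb E|\Gamma(t)|^r$ does not depend on $t$. For even $r$, it is bounded by Wick's formula and Lemma 1. Expansions are therefore bounded in every $\|\cdot\|_r$.

Second, by induction over the steps, each field of the pipeline satisfies $\|u\|\le C_K(1+\|g\|)$ and is a $C_K$-Lipschitz function of $g$ in the unnormalized Euclidean norms. In particular, each $u(t)$ is $C_K$-Lipschitz.

We now show by induction that all fields are approximable in $\|\cdot\|_{\rm av}$. This is clear for the inputs, and is preserved by shifts and by (P1). For (P3), choose an expansion $v$ close to $u$, and then take $R$ large in
$$\|\theta u-(Q_{B_R}\theta)v\|_{\rm av}\le K\|u-v\|_{\rm av}+KR^{-1/K}\|v\|_2 .$$
For (P2), let $u_1,\dots,u_K$ be the shifted arguments, and fix $\epsilon'>0$.

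*Averaging over positions.* For $0<\gamma<1$, let $\mathcal A$ be the average of $T_s$ over $s\in K\mathbb Z^d\cap[0,\gamma N)^d$. It is a contraction in $\|\cdot\|_{\rm av}$, and it multiplies each fixed diagram by $1+O(\gamma)$. Since $u_i$ is approximable, we can fix $\gamma$ such that $u_i^\circ=\mathcal Au_i$ satisfies $\|u_i-u_i^\circ\|_{\rm av}\le\epsilon'$. Jensen's inequality gives
$$\|\mathcal Av\|_2\le(K/\gamma)^{d/2}\|v\|_{\rm av}$$
for every field $v$. Thus $u_i^\circ$ is bounded and approximable in $\|\cdot\|_2$. Each $u_i^\circ(t)$ is still $C_K$-Lipschitz, so Gaussian concentration gives $c,C'>0$ with
$$\mathbb E\exp\Big(2c\sum_i|u_i^\circ(t)|^2\Big)\le C'\quad\text{for all }t.\tag{7}$$

*Higher moments.* Fix $r\ge2$. For $C_K$-Lipschitz $F$, we have $\|F-O_hF\|_{L^r}\le C_{K,r}\arccos(e^{-h})$. This follows by differentiating $F(g\cos\alpha+g'\sin\alpha)$ in $\alpha$, where $g'$ is an independent copy of $g$. For any expansion $v$,
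$$\|u_i^\circ-\mathcal Mv\|_r\le\|u_i^\circ-O_hu_i^\circ\|_r+\|(O_h-\mathcal M)u_i^\circ\|_r+\|\mathcal M(u_i^\circ-v)\|_r .$$
Choose $h$ to make the first term small. Then choose $\mathcal M$ to make the second small, using Lemma 2 and (7). Finally, choose $v$ to make the third small, using (6). Since $\mathcal Mv$ is an expansion, $u_i^\circ$ is approximable in every $\|\cdot\|_r$. By Hölder's inequality, so is every polynomial in the $u_i^\circ$ and their conjugates.

*Approximating $\phi$.* Polynomial multiples of $e^{-c|y|^2}$ are dense in $C_0(\mathbb R^{2K})$. Indeed, an annihilating measure, once multiplied by this weight, has an entire Fourier transform with zero Taylor series. The admissible functions $\phi(y)e^{-c|y|^2}$ form a compact set. Hence some polynomial $\psi$ from a fixed finite list satisfies
$$|\phi(y)-\psi(y)|\le\epsilon'e^{c|y|^2}/\sqrt{C'}\quad\text{for all }y.$$
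By (7), $\|\phi(u)-\psi(u^\circ)\|_{\rm av}\le(K^2+1)\epsilon'$. This completes the induction.

It follows that $\mathcal E(\Omega)$ is uniformly within $\epsilon$ of $\frac1p\sum_t\mathbb E|v(t)|^2$ for some expansion $v$. Applying Wick's formula and Lemma 1 to this quantity proves the claim. Without scenes, all the diagrams used have $b_v=0$. ∎

### B. Dependence on the Sidelobes

Define $\|f\|_\square=\max_t|\check f(t)|$, taking the maximum over entries if $f$ is a list. This norm is unchanged on multiplying $f$ by a character, and is at most the average of $|f|$.

**Lemma 4.** Let $\tau$ be a reduced form with edge set $E$. For lists $f,f'$ of functions bounded by 1 in modulus,
$$|\tau(f)-\tau(f')|\le|E|\,\|f-f'\|_\square .$$

*Proof.* Consider a rooted 2-edge-connected graph, with matrices $A_e$ of operator norm at most 1 and vertex weights $|w_v|\le1$. We claim that
$$\Big|\sum_{(t_v):\ t_o=t}\ \prod_eA_e(t_{e^+},t_{e^-})\prod_vw_v(t_v)\Big|\le1.\tag{8}$$
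We use induction on the number of edges. A single vertex is trivial, and loops can be absorbed into weights. If there is a cut vertex, split the graph there into two 2-edge-connected parts, the first containing the root. By induction, the second sums to a weight of modulus at most 1 at the cut vertex.

Otherwise, fix an edge $e_0$ joining $o$ to some $o'$. The vertices can be ordered from $o$ to $o'$ so that every other vertex has both an earlier and a later neighbor [27]. Direct $e_0$ from $o'$ to a new copy of $o$, and direct all other edges forward, transposing matrices as needed. Each non-root vertex then has an incoming and an outgoing edge. It acts between the corresponding tensor powers of $\mathbb C^G$ as
$$\sum_sw_v(s)\,(\mathbf e_s\otimes\dots\otimes\mathbf e_s)(\mathbf e_s\otimes\dots\otimes\mathbf e_s)^*,$$
where the $\mathbf e_s$ are the standard basis vectors. This is a contraction. The sum in (8) is thus a matrix element, between unit vectors, of a product of contractions. This proves the claim.

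Now telescope $\tau(f)-\tau(f')$ into $|E|$ terms. In each, one edge $e$ has a symbol $\varphi_e$ with $\|\varphi_e\|_\square\le\|f-f'\|_\square$, and the other symbols are bounded by 1. By the calculation in Lemma 1 and translation invariance, the term equals
$$\sum_{(t_v):\ t_{e^-}=0}\ \prod_{e'}\check\varphi_{e'}(t_{e'^+}-t_{e'^-}).$$
The factor of $e$ is a vertex weight at $e^+$ of modulus at most $\|f-f'\|_\square$. The other edges carry contractions and form a 2-edge-connected graph, so (8) applies. ∎

**Theorem 1.** *(Sidelobes determine the error)* For every $K$ and $\epsilon>0$, there are $R$ and $\delta>0$ such that, for all $N$, the conditions
$$\Omega\cap B_R=\Omega'\cap B_R,\qquad\|f^\Omega-f^{\Omega'}\|_\square\le\delta$$
imply $|\mathcal E(\Omega)-\mathcal E(\Omega')|\le\epsilon$ for every $K$-pipeline. If the pipeline has no scenes, and both masks contain 0 and are symmetric under $\omega\mapsto-\omega$, it suffices that
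$$\max_t|\check1_\Omega(t)-\check1_{\Omega'}(t)|\le\delta .$$

*Proof.* Apply Lemma 3 with accuracy $\epsilon/3$. The coefficients $c_j$ agree for the two masks, so Lemma 4 gives the first claim. In the second, the only patterns are $1$ and $1_\Omega$. ∎

Symmetric masks are the natural ones for real signals. A uniformly random symmetric mask has sidelobes $\check1_\Omega(t)$, $t\ne0$, of size $O(\sqrt{\log p/p})$. In the setting of the second claim, *every* mask whose largest sidelobe tends to zero, however slowly, therefore performs like uniform random sampling at the same rate. This gives a rigorous form of the sidelobe criterion used in [8].

### C. Approximation by Templates

A mask has few large sidelobes, but they may lie anywhere. The next lemma moves them to within a bounded distance of rational fractions of $N$, while preserving the relations that a reduced form can detect.

**Lemma 5.** For all positive integers $k,M,K$, there is a positive integer $D$ with the following property. For each $N$ and each integer vector $s\in[0,N)^k$, there is an integer vector $s'=\alpha N+\beta\in[0,N)^k$ such that:

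1. $D\alpha\in\mathbb Z^k$, $|\beta|_\infty\le D$ and $s'\equiv s\pmod K$;
2. every form $c_0+c_1N+c\cdot s$ with integer coefficients bounded by $M$ keeps its sign (positive, zero or negative) when $s$ is replaced by $s'$.

In particular, $|s-s'|_\infty\le N/M$.

*Proof.* Impose $0\le s_i\le N-1$ and, for each form, whichever of the constraints $\ge1$, $=0$, $\le-1$ it satisfies. This defines one of finitely many rational polyhedra $X$ in the variables $(N,s)$. If $X$ is bounded, take $s'=s$ and $\alpha=0$.

Otherwise, write $X$ as a polytope plus the cone generated by non-zero vectors $z_1,\dots,z_l\in K\mathbb Z^{1+k}$. Each $z_i$ has a positive first coordinate $N_i$, since the cone satisfies $0\le s\le N$ coordinatewise. Taking integer parts of coefficients gives
$$(N,s)=z_0+\sum_in_iz_i,$$
with non-negative integers $n_i$ and an integer point $z_0$ in a bounded subset of $X$. For $i\ge2$, repeatedly exchange $N_1$ copies of $z_i$ for $N_i$ copies of $z_1$ until $n_i<N_1$. This preserves $N$, membership in $X$ and residues modulo $K$. The resulting point $(N,s')$ is a multiple of $z_1$ plus a bounded vector, as required.

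A common $D$ serves all the polyhedra. The last claim follows from the signs of $Ms_i-jN$ for $0\le j\le M$. ∎

**Theorem 2.** *(Templates are universal)* For every $d$, $K$ and $\epsilon>0$, there is an integer $q$ with the following property. For every $N$ and every mask $\Omega$ of size $n$, there is $\Omega'\in\mathcal T_q(n)$ such that
$$|\mathcal E(\Omega)-\mathcal E(\Omega')|\le\epsilon\quad\text{for every $K$-pipeline.}$$

*Proof.* Apply Lemma 3 with accuracy $\epsilon/3$. Add to its forms the single-loop form whose value is $|\Omega|/p$. It suffices to find, for arbitrarily small $\delta>0$, a rounded template that agrees with $\Omega$ on $B_R$ and changes each form by $O(\delta)$. The implied constants will not depend on $\delta$, $N$ or $\Omega$.

We may assume that $N$ exceeds any bound independent of $\Omega$. Indeed, replacing $q$ by a multiple enlarges the set of templates, and every mask is a template when $q\ge N$.

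*Step 1: Coloring the blocks.* Let $\mathcal S$ be the group of maps $\sigma(\omega)=\pm\omega+jN/K$. Fix a power of two $\ell\ge(2R+2)/\delta$, and put
$$H=[0,\tfrac N{2K})\times[0,\tfrac NK)^{d-1},\qquad A=H\cap\ell\mathbb Z^d,$$
$$U=\{1,\dots,\ell-1\}^d,\qquad U_0=\{R+1,\dots,\ell-R-1\}^d .$$
Each frequency with no coordinate divisible by $\ell$ is uniquely of the form $\sigma(a+v)$, with $\sigma\in\mathcal S$, $a\in A$ and $v\in U$. Give $a$ the *color*
$$c(a)=\big(1_\Omega(\sigma(a+v))\big)_{\sigma,v}\in\mathcal C:=\{0,1\}^{\mathcal S\times U}.$$
For $v\in U_0$, the value of pattern $\iota$ at $\sigma(a+v)$ is a fixed Boolean function $\Phi_{\iota,\sigma,v}$ of $c(a)$.

Identify colors with the vertices of the probability simplex $\Delta\subset\mathbb R^{\mathcal C}$. For $\mu:A\to\Delta$, define
$$f^\mu_\iota(\sigma(a+v))=\sum_{\kappa\in\mathcal C}\mu_\kappa(a)\Phi_{\iota,\sigma,v}(\kappa)\qquad(v\in U_0),$$
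and let $f_\iota^\mu$ vanish elsewhere. The patterns of any mask with coloring $c$ agree with $f^c$ outside an $O(\delta)$ fraction of the frequencies.

For $\nu:A\to\mathbb R^{\mathcal C}$, let
$$\|\nu\|_A=\max_{\kappa,t}\Big|\frac1{|A|}\sum_{a\in A}\nu_\kappa(a)\chi_t(a)\Big|.$$
Summing separately for each $\sigma$, $v$ and $\kappa$ gives
$$\|f^\mu-f^{\mu'}\|_\square\le|\mathcal C|\,\|\mu-\mu'\|_A.\tag{9}$$
Set $\eta=\delta/|\mathcal C|$.

*Step 2: Keeping boundedly many sidelobes.* Start with $\mu$ equal to the uniform distribution at every $a$. If $\|c-\mu\|_A>2\eta$, then some coordinate of $c-\mu$ has correlation greater than $\eta$ with one of the functions $\pm\operatorname{Re}\chi_s$, $\pm\operatorname{Im}\chi_s$. Add $\eta$ times this function to that coordinate of $\mu$, and project pointwise onto $\Delta$.

The average of $|c(a)-\mu(a)|^2$ is initially at most 1 and falls by at least $\eta^2$ at each update. Thus, with $k=\lceil\eta^{-2}\rceil$, we obtain
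$$\mu(a)=F(a\cdot s_1/N,\dots,a\cdot s_k/N),\qquad\|c-\mu\|_A\le2\eta.\tag{10}$$
Here $s_i\in[0,N)^d$ are integer vectors, and $F:(\mathbb R/\mathbb Z)^k\to\Delta$ belongs to a fixed finite list of Lipschitz maps.

*Step 3: Moving the sidelobes.* Apply Lemma 5 to $s=(s_1,\dots,s_k)$, with $M$ to be chosen, and define $\mu'$ by the formula in (10) with $s'$ in place of $s$. We claim that each of our forms satisfies
$$\tau(f^{\mu'})=\tau(f^\mu)+O(\delta).\tag{11}$$

If $\omega=\pm(a+v)+jN/K$, then $\omega/N$ determines $\sigma$, after which $\omega\bmod\ell$ determines $v$. Moreover,
$$a\cdot s_i/N=\pm\big(\omega\cdot s_i/N-j\cdot s_i/K\big)-v\cdot s_i/N\pmod1 .$$
Consequently, $f^\mu=\mathcal H_\zeta\circ X_s$, where
$$X_s(\omega)=\big(\omega/N,\ \omega\bmod\ell,\ (\omega\cdot s_i/N)_i\big)\in(\mathbb R/\mathbb Z)^d\times\mathbb Z_\ell^d\times(\mathbb R/\mathbb Z)^k,$$
and the list of $[0,1]$-valued functions $\mathcal H_\zeta$ depends on $N$ and $s$ only through $\zeta=(s/N,\ s\bmod K)$. Likewise, $f^{\mu'}=\mathcal H_{\zeta'}\circ X_{s'}$.

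The only discontinuities of $\mathcal H_\zeta$ are in its first variable, on the boundaries of the $2K^d$ boxes that determine $\sigma$. Multiply it by a fixed continuous cutoff that vanishes near these boundaries and affects an $O(\delta)$ fraction of the frequencies. The result is jointly continuous in $\zeta$ and its argument, on a compact domain. By Fejér's theorem, it is uniformly within $\delta$ of a list $\mathcal H^*_\zeta$ of $[0,1]$-valued trigonometric polynomials, of degree bounded independently of $\zeta$. For large $M$, the same list is within $2\delta$ of the cut-off version of $\mathcal H_{\zeta'}$. By Lemma 4, (11) will follow once we show that
$$\tau(\mathcal H^*_\zeta\circ X_s)=\tau(\mathcal H^*_\zeta\circ X_{s'}).$$

Expand the left side into characters. Each term is a coefficient times the average of $\prod_e\chi_{y_e}(\omega_e)$ over circulations, where
$$y_e=a'_e+j_eN/\ell+\sum_ic_{e,i}s_i$$
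has bounded integer coefficients. This average is 1 if the signed sum of the $y_e$ around every cycle is zero modulo $N$, and is 0 otherwise. These signed sums are $O(N)$. After multiplication by $\ell$, each congruence is therefore decided by boundedly many linear equations, with bounded integer coefficients, in $1$, $N$ and the coordinates of $s$. For large $M$, Lemma 5 preserves all of them. This proves (11).

*Step 4: Forming a template.* Since $s_i'=\alpha_iN+\beta_i$, we have
$$\mu'(a)=F\big((\alpha_i\cdot a+\beta_i\cdot a/N)_i\big).$$
Cut $H$ into cubes of side $N/J$, where $J\ge2K$ is a large power of two. Freezing $\beta_i\cdot a/N$ on each cube gives a function $\mu''$ that is uniformly within $\eta$ of $\mu'$ and is $D$-periodic on each cube.

Let $q\ge R$ be a large multiple of $D\ell J$. Independently for each cube and each residue of $a\in\ell\mathbb Z^d$ modulo $q$, draw a color from $\mu''(a)$. Call the resulting coloring $c'$.

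Fix a cube, a color $\kappa$ and $\xi\in(\mathbb R/\mathbb Z)^d$. Consider the average of $(c'_\kappa-\mu''_\kappa)(a)e^{2\pi ia\cdot\xi}$ over a full period $qj+[0,q)^d$. Its modulus does not depend on $j$, and it is an average of $(q/\ell)^d$ independent, centered, bounded variables. It is also $O(q)$-Lipschitz in $\xi$ when $j=0$. Apply Hoeffding's inequality on a grid of $O(q/\eta)^d$ values of $\xi$. For large $q$, some outcome makes all these averages at most $\eta$ in modulus, for all cubes, $\kappa$ and $\xi$.

For large $N$, full periods cover all but an $\eta$ fraction of each cube. Hence
$$\|c'-\mu'\|_A\le3\eta.\tag{12}$$

Take the mask with coloring $c'$ that omits all frequencies having a coordinate divisible by $\ell$. The maps in $\mathcal S$ permute the open cubes of side $N/J$, and $\ell$ and $J$ divide $q$, so this mask is a $q$-template. Reset it to agree with $\Omega$ on $B_R$. It remains a template, and each pattern changes at only boundedly many points. By (9)–(12) and Lemma 4, every form is within $O(\delta)$ of its value at $\Omega$.

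In particular, the template has size $n+O(\delta)p$. It agrees with $\Omega$ on $B_R$, so rounding it to size $n$ changes only indices outside $B_R$. Rounding alters each pattern on an $O(\delta)$ fraction of the frequencies, and hence each form by $O(\delta)$. ∎

## IV. Generalization Bounds

The template in Theorem 2 depends on $\Omega$ but not on the pipeline. We may therefore average over an arbitrary distribution of pipelines.

**Theorem 3.** *(Near-optimal learning in near-linear time)* For every $d$, $K$ and $\epsilon>0$, there are $q$ and $C,c>0$ such that, for all $N$, $n$, $m$ and every distribution of $K$-pipelines, the mask (3) has size $n$ and satisfies
$$\bar{\mathcal E}(\hat\Omega)\le\min_{|\Omega|=n}\bar{\mathcal E}(\Omega)+\epsilon$$
with probability at least $1-Ce^{-cm}$. If the pipeline is non-random, the probability is at least $1-Ce^{-cmp}$. Computing $\hat\Omega$ takes at most $Cm$ decoder runs, and $O(mp\log p)$ arithmetic operations and evaluations of the local maps.

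*Proof.* Take $q$ from Theorem 2 with accuracy $\epsilon/3$. Applying that theorem to a minimizer of (1) and averaging over the pipeline gives
$$\min_{\Omega\in\mathcal T_q(n)}\bar{\mathcal E}(\Omega)\le\min_{|\Omega|=n}\bar{\mathcal E}(\Omega)+\epsilon/3 .$$
It remains to estimate $\bar{\mathcal E}$ to within $\epsilon/3$ on $\mathcal T_q(n)$.

Since $\|u_\Omega\|\le C_K(1+\|g\|)$, the losses are uniformly sub-exponential. Bernstein's inequality gives failure probability at most $2e^{-cm}$ for each mask, and we take a union bound using (2).

If the pipeline is non-random, the square root of the empirical loss is a $C_K/\sqrt{mp}$-Lipschitz function of the Gaussian inputs. Its second moment is the bounded quantity $\mathcal E(\Omega)$. Gaussian concentration then gives the stronger probability bound.

Finally, each candidate can be generated, and each pipeline evaluated, in $O(p\log p)$ operations using sorting and the fast Fourier transform. ∎

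At a fixed sampling rate, the bounds of [1], [2] call for order $p$ training signals. Theorem 3 needs a number independent of $p$, and it also solves the optimization problem.

**Remark 1.** Asymptotic optimality requires no knowledge of $K$ or $q$. Search the union of the lists over all $K,q\le h(p)$, where $h(p)\to\infty$ slowly enough that the union has at most $\log p$ members, and use $m=\lceil\log p\rceil$ training signals. By the same proof, the excess error tends to zero in probability for pipelines of any fixed complexity. The running time is $O(p\log^3p)$.

## V. Conclusion and Discussion

We have shown that learning-based Fourier subsampling has an approximation scheme for non-linear decoders when the signals consist of large-scale content and locally generated texture. The result also clarifies the advantage of fixed masks over tuned random ones. They can be strictly better, as Section II-A shows. Up to an arbitrarily small error, however, the entire advantage is obtained by choosing a periodic pattern in each frequency cell, together with boundedly many individual frequencies.

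There are three limitations. First, the proof gives no useful estimate of $q$, so exhaustive search over templates establishes tractability but is not a practical algorithm, and we report no experiments. Second, the guarantee is additive in the per-pixel error, and says little when the optimal error vanishes as $p$ grows. Third, the complexity of the pipeline is fixed. This excludes wavelet transforms of growing depth, unrestricted Bayes-optimal decoders, and the exact solution of (4) with $\lambda=0$.

The main open question is whether $q$ can be taken polynomial in $1/\epsilon$ for a fixed pipeline complexity.
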